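# The Price of Confidence in Linear Regression with Limited Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression when only $k$ of the $d$ attributes of each training example may be read. Hazan and Koren (2012) showed that $O(d/(k\varepsilon^2))$ examples suffice for Ridge regression to reach excess risk $\varepsilon$ in expectation, and left high-probability bounds open. We determine the high-probability sample complexity up to absolute constants. For $2\le k\le d/2$, failure probability $\delta$, and optimal risk at most $\sigma^2$ with $\sigma^2\ge\varepsilon$, it is
$$
\Theta\left(\frac{(\sigma^2+1/k)\,(d+\log(1/\delta))}{k\varepsilon^2}+\frac{d\log(1/\delta)}{k\varepsilon}\right).
$$
The upper bound is attained by a polynomial-time algorithm that does not know $\sigma$. In the leading term, $\log(1/\delta)$ is added to the dimension. For Lasso regression we prove that it must multiply the dimension.

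## 1 Introduction

A regression study often pays for each measurement separately: a participant agrees to a few tests, and the investigator decides which. Such a study is run once, so its guarantee should hold with high probability.

Hazan and Koren (2012) proved that, in expectation, Ridge and Lasso regression can be learned from $k$ attributes per example with the same total number of attributes as under full information. They left high-probability analogues as an open problem. The usual remedy is to repeat the algorithm $\log(1/\delta)$ times, which multiplies the sample size by that factor. This raises the question: *how many attributes does confidence really cost?*

The answer differs between the two problems. Table 1 lists the number of examples needed for excess risk $\varepsilon$ when the optimal risk is at most $\sigma^2$.

| Regression | New bound (probability $1-\delta$) | Previous bound (expectation) |
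|---|---|---|
| Ridge | $\Theta\left(\frac{(\sigma^2+1/k)(d+\log(1/\delta))}{k\varepsilon^2}+\frac{d\log(1/\delta)}{k\varepsilon}\right)$ | $O\left(\frac{d}{k\varepsilon^2}\right)$ |
| Lasso | $O\left(\frac{(\sigma^2+1/k)\,d\log(d/\delta)}{k\varepsilon^2}\right)$, $\ \Omega\left(\frac{(\sigma^2+1/k)\,d\log(1/\delta)}{k\varepsilon^2}\right)$ | $O\left(\frac{d\log d}{k\varepsilon^2}\right)$ |

*Table 1: Sample complexity for $\varepsilon\le\sigma^2\le1$. The Lasso lower bound requires large $d$. Section 2.2 gives the exact ranges.*

For Ridge regression, a sample of the size used by Hazan and Koren already gives failure probability $\exp(-\min\{d,1/\varepsilon\})$. Repetition would need $\min\{d,1/\varepsilon\}$ times as many examples for this confidence. When the optimal risk is small, we gain a further factor of up to $k$.

The Ridge algorithm has two ingredients. First, it learns which attributes tend to be large when the residual is large, and samples them more often. This limits the sampling variance in every single direction. Second, it handles the heavy tails of the gradient estimates by keeping a distribution over each weight and clipping the loss separately at each possible value of that weight.

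### 1.1 Related work

The limited attribute observation (LAO) model is due to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011) gave a high-probability regression bound with quadratic dependence on $d$. The closest work is that of Hazan and Koren (2012), who also proved an $\Omega(d/(k\varepsilon^2))$ Ridge lower bound for $\varepsilon=\Omega(1/\sqrt d)$. We keep their product form of the gradient estimate, which uses the importance sampling of Clarkson et al. (2012). Bullins et al. (2016) showed that one attribute per example does not suffice.

Kukliansky and Shamir (2015) introduced sampling probabilities learned from second moments in a preliminary phase. Their bounds improve the expected risk for favorable distributions and leave the worst case unchanged. We borrow the preliminary phase and use it to improve worst-case deviations. Full-information rates that improve with the optimal risk appear in Srebro et al. (2010).

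Averaging a truncated loss over a Gaussian perturbation is an idea of Catoni and Giulini (2017). The link between gradient descent and exponential weights with a Gaussian prior is developed by van der Hoeven et al. (2018). For general stochastic optimization with heavy tails, see Das et al. (2024) and Zhang et al. (2026). Results of that kind do not answer our question. Even a sub-Gaussian bound $\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta))/m}$ in terms of the gradient covariance $\Sigma$ only matches repetition, because the estimator of Hazan and Koren can have $\|\Sigma\|$ of order $d/k$.

## 2 Setting and Result Statement

### 2.1 Linear regression

Examples $(x,y)\in\mathbb R^d\times[-B,B]$ are drawn independently from a distribution $\mathcal D$. The risk of $w$ is $L(w)=\frac12\mathbb E(w^\top x-y)^2$. We consider two problems.

- **Ridge regression:** $\|x\|_2\le1$, and $w$ is feasible if $\|w\|_2\le B$.
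- **Lasso regression:** $\|x\|_\infty\le1$, and $w$ is feasible if $\|w\|_1\le B$.

Dividing $y$ and $w$ by $B$ divides all risks by $B^2$, so we take $B=1$. Let $w_\star$ be a feasible minimizer, $L_\star=L(w_\star)$ and $\Delta(w)=L(w)-L_\star$. Convexity and the optimality condition at $w_\star$ give, for feasible $w$,
$$
\nabla L(w)^\top(w-w_\star)\ge\Delta(w),\qquad \mathbb E\big(x^\top(w-w_\star)\big)^2\le2\Delta(w).\tag{1}
$$

The learner receives $m$ examples, sees their labels, reads at most $k$ attributes of each, and outputs a feasible vector. We assume $2\le k\le d$. Our lower bounds allow fully adaptive reads, including returns to earlier examples. Our algorithms make one pass.

An *$(\varepsilon,\delta,\sigma)$-learner* achieves $\Delta\le\varepsilon$ with probability at least $1-\delta$ on every distribution with $L_\star\le\sigma^2$. The choice $\sigma=1$ imposes no restriction. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

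### 2.2 Limitations on high-confidence regression

**Theorem 2.1.** *Let $d\ge8$, $k\le d/2$, $\delta\le1/8$, $\varepsilon\le1/4$ and $\varepsilon\le\sigma^2\le1$. Every $(\varepsilon,\delta,\sigma)$-learner for Ridge regression has*
$$
m\ge c\left(\frac{(\sigma^2+1/k)(d+\log(1/\delta))}{k\varepsilon^2}+\frac{d\log(1/\delta)}{k\varepsilon}\right).
$$

No relation between $\varepsilon$ and $d$ is required here. For the Lasso, confidence costs more.

**Theorem 2.2.** *Let $\delta\le1/8$, $\varepsilon\le2^{-14}$, $32\varepsilon\le\sigma^2\le1$ and $d\ge k\varepsilon^{-2}\log(1/\varepsilon)$. Every $(\varepsilon,\delta,\sigma)$-learner for Lasso regression has*
$$
m\ge c\,\frac{(\sigma^2+1/k)\,d\log(1/\delta)}{k\varepsilon^2}.
$$

Both theorems are proved in Appendix B.

### 2.3 Algorithmic results

With probability at least $1-\delta$, the output $\bar w$ of our Ridge algorithm satisfies
$$
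\Delta(\bar w)\le C\left(\sqrt{\frac{(L_\star+1/k)(d+\log(8/\delta))}{km}}+\frac{d\log(8/\delta)}{km}\right).\tag{2}
$$
This matches Theorem 2.1 throughout its range. In its default setting the algorithm needs neither $L_\star$ nor $\delta$. It then satisfies (2) for every $\delta\ge8e^{-d}$, and also
$$
\mathbb E\,\Delta(\bar w)\le C\left(\sqrt{\frac{(L_\star+1/k)\,d}{km}}+\frac d{km}\right).\tag{3}
$$
Since $\Delta\le2$, this implies the Ridge theorem of Hazan and Koren up to a constant.

For comparison, $n=O(\sigma^2/\varepsilon^2+\log(8/\delta)/\varepsilon)$ fully observed examples suffice in any dimension: pad $x$ with many zeros and take $k=d$ in (2). Our algorithm therefore reads $O(dn)$ attributes whenever $\sigma^2\ge1/k$ and $\delta\ge e^{-d}$. Theorem 2.1 shows that neither condition can be dropped.

Given $\sigma^2\ge L_\star$ and $\delta$, our Lasso algorithm satisfies, with probability at least $1-\delta$,
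$$
\Delta(\bar w)\le C\left(\sqrt{\frac{(\sigma^2+1/k)\,d\log(2d/\delta)}{km}}+\frac{d\log(2d/\delta)}{km}\right).\tag{4}
$$
This matches Theorem 2.2 when $\delta\le1/d$.

## 3 Algorithms for high-confidence LAO regression

Put $h=\lfloor k/2\rfloor\ge k/3$ and $\kappa=\lceil d/h\rceil$, so that $2\le\kappa\le6d/k$. On each example we spend at most $h$ reads on the residual and at most $h$ on the attribute vector. We write $\mathbb E_t$ for expectation given everything before example $t$.

### 3.1 Ridge regression

We use the following two procedures, with fresh randomness at each call.

> **Sample$(p)$**, for a positive probability vector $p$.
> 1. Sort the attributes by decreasing $p_i$, breaking ties by index.
> 2. Cut the list into consecutive groups, closing a group as soon as its mass reaches $1/h$. The last group may be lighter.
> 3. Independently from each group $G$, pick one index $i$ with probability $q_i=p_i/\sum_{j\in G}p_j$. Return the picked indices.

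> **Resid$(w)$**, for $\|w\|_2\le1$ and the current example $(x,y)$.
> 1. Let $p_j=w_j^2/2+(2-\|w\|_2^2)/(2d)$ and $J\leftarrow\text{Sample}(p)$.
> 2. Return $\phi=\sum_{j\in J}w_jx_j/q_j-y$.

The inner algorithm is Clipped Exponential Weights (CEW). Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$. For $\pi_0=\mathcal N(0,I/\beta)$ and a function $U$ on $\mathbb R^d$, let $\pi[U]$ be the probability measure proportional to $e^{-U}\pi_0$.

> **Algorithm 1: CEW$(p,n,\alpha,\beta)$**
>
> Set $\gamma=\alpha/\kappa$ and $U_1=0$. For $t=1,\dots,n$, take a fresh example $(x_t,y_t)$ and do the following.
> 1. Let $\pi_t=\pi[U_t]$, and let $w_t$ be its mean.
> 2. Draw $\phi_t\leftarrow\text{Resid}(w_t)$ and $I_t\leftarrow\text{Sample}(p)$. Below, $q$ refers to the latter call.
> 3. For $i\in I_t$ put $a_i=\gamma\phi_tx_{t,i}/q_i$, and define
> $$f_t(u)=\sum_{i\in I_t:\,q_i=1}a_iu_i+\sum_{i\in I_t:\,q_i<1}\operatorname{clip}(a_iu_i).$$
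> 4. Set $U_{t+1}=\lambda_t(U_t+f_t)$, where $\lambda_t$ is the largest number of the form $(1-1/n)^j$, $j=0,1,\dots$, for which $\mathrm{KL}(\pi[U_{t+1}]\,\|\,\pi_0)\le\beta/2$.
>
> Return $\frac1n\sum_tw_t$.

The full algorithm, High-Confidence Ridge Regression (HCRR), calls CEW on samples of doubling size. Each stage uses the previous output to choose its sampling probabilities.

> **Algorithm 2: HCRR.** Parameter: $H\ge d$, with default $H=d$.
>
> Set $v=0$ and $\alpha_0=1/20000$. For $N=1,2,4,\dots$, as long as $4\kappa N\le m$:
> 1. Split $[d]$ into $\kappa$ blocks of size at most $h$. For each block take $N$ fresh examples. On each of them read the block, draw $\phi\leftarrow\text{Resid}(v)$, and put $\psi=\min\{\phi^2,4\}+4/h$. For $i$ in the block, let $\hat s_i$ be the average of $\psi x_i^2$.
> 2. Let $\hat S=\sum_i\hat s_i$ and $p_i=\frac1{2d}+\frac{\hat s_i}{2\hat S}$. If $\hat S=0$, take $p$ uniform.
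> 3. Let $A=\sqrt{1+N\hat S}$, $\ \beta=\min\{d,A\}$ and $\alpha=\alpha_0\min\{1,\sqrt{dH}/A\}$.
> 4. Set $v\leftarrow\text{CEW}(p,\kappa N,\alpha,\beta)$.
>
> Return $\bar w=v$.

A stage uses $2\kappa N$ examples, so the total is at most $m$.

**Theorem 3.1.** *The output of HCRR is feasible. Let $V=L_\star+1/k$. For every $\Lambda\ge1$, with probability at least $1-8e^{-\Lambda}$,*
$$
\Delta(\bar w)\le C\left(\sqrt{\frac{V\Gamma}{km}}+\frac{\Gamma+d\Lambda}{km}\right),\qquad\text{where }\ \Gamma=\frac{(H+\Lambda)^2}{H}.
$$

Taking $\Lambda=\log(8/\delta)$ and $H=\max\{d,\Lambda\}$ gives $\Gamma\le4H$, and hence (2). For $H=d$ we have $\Gamma\le4d\Lambda^2$ for all $\Lambda\ge1$, and integrating the tail gives (3). Appendix A.5 shows that HCRR runs in polynomial time.

#### 3.1.1 Analysis

The theorem follows from four lemmas, proved in Appendix A. The first describes the two procedures.

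**Lemma 3.2.** *Sample$(p)$ returns at most $h$ indices, and each $i$ has $q_i=1$ or $q_i\ge hp_i/2$. In particular, $p_i\ge1/(2d)$ implies $1/q_i\le4\kappa$. Given $(x,y)$, the output $\phi$ of Resid$(w)$ has mean $w^\top x-y$ and variance at most $4/h$, and $|\phi|\le4\sqrt\kappa$.*

Now fix a stage and condition on its feasible starting point $v$. With $\psi$ as in step 1 of HCRR, define
$$
s_i=\mathbb E[\psi x_i^2],\qquad S=\sum_is_i,\qquad\tau=64\left(\sqrt{S/N}+\Lambda/N\right),\qquad\mu=4\tau+8\hat S/d.
$$
The second lemma says that the learned probabilities balance the numbers $s_i$.

**Lemma 3.3.** *We have $S\le24V+2\Delta(v)$. With probability at least $1-3e^{-\Lambda}$,*
$$
S\le2\hat S+\frac{64\Lambda}N,\qquad\hat S\le2S+\frac{8\Lambda}N,\qquad\frac{s_i}{q_i}\le\kappa\mu\ \text{ whenever }q_i<1.\tag{5}
$$

To compare CEW with $w_\star$, let $\rho=\mathcal N(w_\star,I/\beta)$ and
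$$
Z_t=\iint e^{f_t(u')-f_t(u)}\,\pi_t(du)\,\rho(du').
$$
The third lemma is a regret bound that holds on every run. The fourth is the matching exponential-moment bound.

**Lemma 3.4.** *Every $w_t$ is feasible, and $\prod_{t=1}^nZ_t\ge e^{-\beta}$.*

**Lemma 3.5.** *If (5) holds, then*
$$
\mathbb E_tZ_t\le\exp\Big(-\tfrac\gamma2\Delta(w_t)+1200\,\gamma\alpha\,\big(\Delta(v)+\mu+S/\beta\big)\Big).
$$

*Proof (of Theorem 3.1).* Feasibility follows from Lemma 3.4. If $m<4\kappa$, the output is $0$, and the bound holds because $\Delta(0)\le1/2$. So assume $m\ge4\kappa$.

*One stage.* Consider a stage with input $v$ and output $v^+$, and suppose (5) holds. Dividing each $Z_t$ by its bound in Lemma 3.5 and taking running products gives a nonnegative supermartingale that starts at $1$. By Markov's inequality, its final value is at most $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. On this event, Lemma 3.4, the convexity of $\Delta$ and the identity $\gamma n=\alpha N$ give
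$$
\Delta(v^+)\le\frac{2(\beta+\Lambda)}{\alpha N}+2400\,\alpha\big(\Delta(v)+\mu+S/\beta\big).\tag{6}
$$

Put $g=\sqrt{\Gamma/d}=(H+\Lambda)/\sqrt{dH}$, so that $g\ge\sqrt{H/d}\ge1$. The choices of $\alpha$ and $\beta$ imply
$$
\alpha_0\,\frac{\beta+\Lambda}{\alpha}\le A+\Lambda+\frac{(d+\Lambda)A}{\sqrt{dH}}\le2gA+\Lambda,\qquad\frac\alpha\beta\le\frac gA.
$$
For the last inequality, use $\alpha\le1$ if $\beta=A$, and $\alpha\le\sqrt{dH}/A$ if $\beta=d$. Since $1\le\beta\le d$ and $\hat S\le A^2/N$, the first part of (5) yields
$$
\alpha\left(\mu+\frac S\beta\right)\le4\tau+\frac{64\Lambda}N+\frac{10\alpha\hat S}\beta\le4\tau+\frac{64\Lambda+10gA}N.
$$
The second part of (5) gives $A\le\sqrt{2NS}+3\sqrt\Lambda$. Substitute these bounds into (6), and use $2400\alpha\le1/8$ and $2g\sqrt\Lambda\le g^2+\Lambda$:
$$
\Delta(v^+)\le\frac{\Delta(v)}8+C\left(g\sqrt{\frac SN}+\frac{g^2+\Lambda}N\right).
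$$
Next insert $S\le24V+2\Delta(v)$, and apply the AM–GM inequality to the term containing $\sqrt{\Delta(v)}$. With probability at least $1-4e^{-\Lambda}$ we obtain
$$
\Delta(v^+)\le\frac{\Delta(v)}4+C\,R(N,\Lambda),\qquad R(N,\Lambda)=g\sqrt{\frac VN}+\frac{g^2+\Lambda}N.\tag{7}
$$

*All stages.* Let the last stage have $N=2^J>m/(8\kappa)$. Apply (7) to the stage with $N=2^{J-l}$, using $\Lambda+l$ in place of $\Lambda$. This is allowed because the algorithm does not depend on $\Lambda$. The failure probabilities sum to less than $8e^{-\Lambda}$. Also,
$$
R(2^{J-l},\Lambda+l)\le2^l(1+l)^2R(2^J,\Lambda).
$$
Unrolling the recursion gives
$$
\Delta(\bar w)\le4^{-J-1}\Delta(0)+C\sum_{l\ge0}2^{-l}(1+l)^2R(2^J,\Lambda)\le C\,R(2^J,\Lambda).
$$
The theorem follows because $2^J>km/(48d)$. ∎

### 3.2 Lasso regression

Here the residual estimate is bounded. A variant of the exponentiated-gradient method of Hazan and Koren suffices, with several reads averaged for the residual.

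> **Algorithm 3: HCLR.** Parameters: $\sigma^2\ge L_\star$ and $\delta$.
>
> Put $V=\sigma^2+1/k$, $\ \alpha=\min\left\{\frac1{16},\sqrt{\frac{d\log(2d/\delta)}{Vhm}}\right\}$ and $\gamma=\alpha h/d$. Let $\pi_1$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. For $t=1,\dots,m$:
> 1. Let $w_t$ be the mean of $\pi_t$.
> 2. Let $\phi_t$ be the average of $u^\top x_t-y_t$ over $h$ independent draws $u\sim\pi_t$.
> 3. Pick a uniformly random $h$-subset $I_t\subseteq[d]$, and let $\tilde x_t=\frac dh\sum_{i\in I_t}x_{t,i}e_i$.
> 4. Set $\pi_{t+1}(u)\propto\pi_t(u)\exp(-\gamma\phi_t\tilde x_t^\top u)$.
>
> Return $\bar w=\frac1m\sum_tw_t$.

**Theorem 3.6.** *The output of HCLR is feasible and satisfies (4) with probability at least $1-\delta$.*

#### 3.2.1 Analysis

*Proof (of Theorem 3.6).* Each $w_t$ is a convex combination of feasible points. Let
$$
Z_t=\sum_u\pi_t(u)\exp\big(\gamma\phi_t\tilde x_t^\top(w_\star-u)\big),\qquad G=\gamma\sum_t\phi_t\tilde x_t.
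$$
The normalizing constants telescope, so $\prod_tZ_t=\frac1{2d}\sum_ue^{G^\top(w_\star-u)}$. This is at least $1/(2d)$, because some vertex $u$ has $G^\top u\le G^\top w_\star$.

Each exponent in $Z_t$ is at most $4\alpha\le1$. Given the example, $\phi_t$ and $\tilde x_t$ are independent and unbiased, and Minkowski's inequality bounds the second moment of $\tilde x_t^\top(w_\star-u)$ by $4d/h$. Moreover, $\mathbb E_t\phi_t^2\le2L(w_t)+1/h\le3V+2\Delta(w_t)$. From (1) and the inequality $e^z\le1+z+z^2$ for $z\le1$, we get
$$
\mathbb E_tZ_t\le1-\gamma\Delta(w_t)+4\gamma\alpha\big(3V+2\Delta(w_t)\big)\le\exp\big(-\tfrac\gamma2\Delta(w_t)+12\gamma\alpha V\big).
$$
The supermartingale argument used for (6) now shows that, with probability at least $1-\delta$,
$$
\Delta(\bar w)\le\frac{2d\log(2d/\delta)}{\alpha hm}+24\alpha V.
$$
The choice of $\alpha$ gives (4). ∎

## 4 Conclusions and Open Questions

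We have determined how the sample complexity of LAO Ridge regression depends jointly on dimension, budget, accuracy, confidence and optimal risk. Together with the Lasso bounds, this answers the high-probability question of Hazan and Koren for the squared loss.

Our Ridge lower bound does not cover $\sigma^2<\varepsilon$ or $k>d/2$. Our Lasso bounds match in high dimension with $\delta\le1/d$, and we do not know the cost of confidence when $d$ is small compared with $1/\varepsilon$. Finally, HCRR is slower than the algorithm of Hazan and Koren. It would be useful to attain (2) in linear time.

## A Proofs

We use the variational inequality
$$
\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^f.\tag{8}
$$

### A.1 Proof of Lemma 3.2

All groups but the last have mass at least $1/h$, and the last has positive mass. Hence there are at most $h$ groups. In a group with two or more elements, the mass before the last element is less than $1/h$, and the last element is no heavier than the first. Such a group has mass less than $2/h$, so its members have $q_i\ge hp_i/2$.

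Resid is unbiased because $\Pr(j\in J)=q_j$. Its probabilities satisfy $p_j\ge w_j^2/2+1/(2d)\ge|w_j|/\sqrt d$. Thus $q_j<1$ implies both $w_j^2/q_j\le4/h$ and $w_j^2/q_j^2\le4d/h^2$. The groups are sampled independently, so the variance is at most $\sum_{q_j<1}w_j^2x_j^2/q_j\le4/h$. By Cauchy–Schwarz,
$$
|\phi|\le1+\Big(\sum_{j\in J}w_j^2/q_j^2\Big)^{1/2}\le1+\sqrt{1+4d/h}\le4\sqrt\kappa.\qquad∎
$$

### A.2 Proof of Lemma 3.3

By Lemma 3.2, $S\le\mathbb E\psi\le2L(v)+8/h\le24V+2\Delta(v)$.

If $T$ is a sum of independent variables in $[0,8]$, the Chernoff bounds give
$$
\Pr(T\le\mathbb ET/2)\le e^{-\mathbb ET/64},\qquad\Pr(T\ge2\mathbb ET+8\Lambda)\le e^{-\Lambda}.
$$
Both $N\hat S$ and $N\hat s_i$ are such sums, with one term per example. Hence each of the first two inequalities in (5) fails with probability at most $e^{-\Lambda}$. (The first is trivial if $S\le64\Lambda/N$.)

At most $S/\tau\le\sqrt{SN}$ indices have $s_i\ge\tau$. The probability that any of them has $\hat s_i\le s_i/2$ is at most $\sqrt{SN}\,e^{-\sqrt{SN}-\Lambda}\le e^{-\Lambda}$. Suppose none does, and let $q_i<1$. If $s_i<\tau$, then $s_i/q_i\le4\kappa\tau$. Otherwise $q_i\ge h\hat s_i/(4\hat S)$ gives $s_i/q_i\le8\hat S/h\le8\kappa\hat S/d$. ∎

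### A.3 Proof of Lemma 3.4

Taking $f(u)=\beta w_t^\top u$ in (8) gives $\beta\|w_t\|_2^2/2\le\mathrm{KL}(\pi_t\|\pi_0)\le\beta/2$. So $w_t$ is feasible.

Fix $t$, and put $W=U_t+f_t$ and $\Phi(\lambda)=\log\mathbb E_{\pi_0}e^{-\lambda W}$. As $W$ is Lipschitz, $\Phi$ is finite, smooth and convex. Define
$$
D(\lambda)=\mathrm{KL}(\pi[\lambda W]\,\|\,\pi_0)=\lambda\Phi'(\lambda)-\Phi(\lambda),
$$
$$
F(\lambda)=\mathrm{KL}(\rho\,\|\,\pi[\lambda W])=F(0)+\lambda\,\mathbb E_\rho W+\Phi(\lambda).
$$
Then $D$ is nondecreasing on $[0,1]$, $F$ is convex and nonnegative, and $F(0)=\beta\|w_\star\|_2^2/2\le\beta/2$. Moreover,
$$
\lambda F'(\lambda)=F(\lambda)-F(0)+D(\lambda).
$$

Suppose $\lambda_t<1$, and let $\lambda'=\lambda_t/(1-1/n)\le1$. By maximality, $D(\lambda')>\beta/2$, so $F$ is nondecreasing on $[\lambda',1]$. Convexity gives
$$
F(\lambda_t)\le(1-1/n)F(\lambda')+F(0)/n\le F(1)+\beta/(2n).
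$$
The resulting bound on $F(\lambda_t)$ also holds if $\lambda_t=1$. By Jensen's inequality,
$$
F(1)=\mathrm{KL}(\rho\|\pi_t)+\mathbb E_\rho f_t+\log\mathbb E_{\pi_t}e^{-f_t}\le\mathrm{KL}(\rho\|\pi_t)+\log Z_t.
$$
Since $F(\lambda_t)=\mathrm{KL}(\rho\|\pi_{t+1})$, summing over $t$ gives $0\le\beta/2+\sum_t\log Z_t+\beta/2$. ∎

### A.4 Proof of Lemma 3.5

Write $w,x,y,\phi$ for $w_t,x_t,y_t,\phi_t$.

*Step 1: second moments of the weights.* The function $U_t$ is a sum of univariate functions, so $\pi_t$ is a product measure. Let $D_i$ be the divergence of its $i$th factor from $\mathcal N(0,1/\beta)$. Then $\sum_iD_i\le\beta/2$. The one-dimensional case of (8), with $f=\beta u_i^2/4$, gives $\mathbb E_{\pi_t}u_i^2\le(4D_i+2)/\beta$. Consequently
$$
M_i:=\mathbb E_{\pi_t}u_i^2+\mathbb E_\rho u_i^2\le\omega_i+3/\beta,\qquad\omega_i:=4D_i/\beta+w_{\star,i}^2.\tag{9}
$$
Here $\sum_i\omega_i\le3$, and therefore $M_i\le6$.

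*Step 2: averaging over $I_t$.* The quantity $Z_t$ is a product of one factor for each $i\in I_t$.

If $q_i=1$, coordinate $i$ is never clipped during this call of CEW. Its marginal is then $\mathcal N(w_i,1/\beta)$, and its factor equals $\exp(a_i(w_{\star,i}-w_i)+a_i^2/\beta)$.

For the other coordinates we use $|\operatorname{clip}(z)-z|\le z^2/2$. Together with $e^z\le1+z+z^2$ for $z\le1$, this gives
$$
e^{\operatorname{clip}(z')-\operatorname{clip}(z)}\le1+z'-z+3(z^2+z'^2).
$$
The factor of such a coordinate is thus at most $1+a_i(w_{\star,i}-w_i)+3a_i^2M_i$.

Average over the index picked in each group, apply $1+z\le e^z$, and multiply over the independent groups. We obtain $\mathbb E_t[Z_t\mid x,y,\phi]\le e^{X+Y}$, where
$$
X=\gamma\phi\,x^\top(w_\star-w),\qquad Y=\gamma^2\phi^2\sum_i\chi_ix_i^2,\qquad\chi_i=\begin{cases}1/\beta,&q_i=1,\\3M_i/q_i,&q_i<1.\end{cases}
$$
Since $\chi_i\le72\kappa$ and $|\phi|\le4\sqrt\kappa$, we have $|X|\le8\alpha\le\frac12$ and $0\le Y\le1152\alpha^2\le\frac12$. Hence
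$$
\mathbb E_tZ_t\le1+\mathbb E_tX+2\,\mathbb E_tX^2+2\,\mathbb E_tY.\tag{10}
$$

*Step 3: the terms in $X$.* Lemma 3.2 gives $\mathbb E_t[\phi^2\mid x,y]\le8$. By (1),
$$
\mathbb E_tX\le-\gamma\Delta(w),\qquad\mathbb E_tX^2\le16\gamma^2\Delta(w)\le16\gamma\alpha\Delta(w).
$$

*Step 4: the term in $Y$.* Let $\bar\psi(x,y)$ be the conditional mean of the variable $\psi$ computed from Resid$(v)$. The residual $v^\top x-y$ lies in $[-2,2]$, so projecting Resid$(v)$ onto this interval does not increase its error. It follows from $(a+b)^2\le2a^2+2b^2$ and Lemma 3.2 that $(v^\top x-y)^2\le2\bar\psi$. Also $4/h\le\bar\psi$. Therefore
$$
\mathbb E_t[\phi^2\mid x,y]\le(w^\top x-y)^2+4/h\le5\bar\psi+2\big(x^\top(w-v)\big)^2.
$$
By (1), the last term has expectation at most $8(\Delta(w)+\Delta(v))$. By (5), (9) and $1/q_i\le4\kappa$,
$$
\sum_i\chi_is_i\le9\kappa\mu+36\kappa S/\beta.
$$
Combining these bounds with $\sum_i\chi_ix_i^2\le72\kappa$ and $\gamma\kappa=\alpha$ gives
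$$
\mathbb E_tY\le\gamma\alpha\big(45\mu+180S/\beta+576(\Delta(w)+\Delta(v))\big).
$$

In (10), the total coefficient of $\Delta(w)$ is now $-\gamma(1-1184\alpha)\le-\gamma/2$. The remaining terms are at most $1200\gamma\alpha(\Delta(v)+\mu+S/\beta)$. The lemma follows from $1+z\le e^z$. ∎

### A.5 Running time

We count arithmetic operations and evaluations of elementary functions and of the Gaussian distribution function. The univariate parts of $U_t+f_t$ are piecewise linear, with $O(d+kn)$ pieces in total. Means and divergences are therefore sums of $O(d+kn)$ explicit Gaussian integrals.

Each $f_t$ is $\sqrt\kappa$-Lipschitz, so $U_t+f_t$ is $n\sqrt\kappa$-Lipschitz. The Gaussian log-Sobolev inequality states that
$$
\mathrm{KL}(\pi\|\pi_0)\le\frac1{2\beta}\,\mathbb E_\pi\Big\|\nabla\log\frac{d\pi}{d\pi_0}\Big\|_2^2.
$$
It shows that every $\lambda\le1/(n\sqrt\kappa)$ passes the test in step 4 of CEW. Since $D(\lambda)$ is monotone, binary search finds $\lambda_t$ with $O(\log(n\kappa))$ tests. HCRR thus takes $O(m(d+km)\log(dm))$ operations.

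## B Lower bounds

### B.1 Information-theoretic tools

Fix an $(\varepsilon,\delta,\sigma)$-learner with $\delta\le1/8$. We may assume that it never repeats a read. Write $\mathbb P_i$ for the law of its transcript, including its random bits, under a distribution $\mathcal D_i$. By data processing,
$$
\mathbb P(E)\ge\tfrac12\ \text{ and }\ \mathbb Q(E)\le\eta\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac12\log\tfrac1{4\eta}.\tag{11}
$$
We use this in a change-of-measure argument familiar from bandit exploration (Mannor and Tsitsiklis, 2004).

**Fact B.1.** *Let $z\in\mathbb R^d$. Suppose that for each sign $s$, the distribution $\mathcal D_s$ has $L_\star\le\sigma^2$, and $\Delta(w)>\varepsilon$ whenever $s\,z^\top w\le0$. Then for any distribution $\mathcal D_0$,*
$$
\max_s\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\ge\tfrac16\log(1/\delta).
$$

*Proof.* For some $s$, the output satisfies $s\,z^\top w\le0$ with $\mathbb P_0$-probability at least $1/2$. Apply (11) with $\eta=\delta\le1/8$. ∎

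A *view* of an example consists of its label and at most $k$ attributes chosen by a deterministic adaptive rule. Let $\mathrm{KL}_k(\mathcal D\|\mathcal D')$ be the supremum, over rules, of the divergence between views. We use the same notation for unlabeled vectors.

The divergence between transcripts is at most $m\,\mathrm{KL}_k(\mathcal D\|\mathcal D')$. Indeed, the log-likelihood ratio of a transcript is the sum of the log-likelihood ratios of the observed parts of the examples. Once the random bits and all other examples are fixed, the observed part of any one example is a view.

### B.2 Proof of Theorem 2.1

The second term comes from a single rare attribute.

**Lemma B.2.** *Under the assumptions of Theorem 2.1, $m\ge c\,d\log(1/\delta)/(k\varepsilon)$.*

*Proof.* Let $y=1$ with probability $4\varepsilon$, and $y=0$ otherwise. Under $\mathcal D_0$, $x=0$ always. Under $\mathcal D_{j,s}$, an example with label $1$ has $x=se_j$ with probability $3/4$, and $x=0$ in all other cases. Then
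$$
L(w)=\tfrac\varepsilon2+\tfrac{3\varepsilon}2(1-sw_j)^2,
$$
so Fact B.1 applies with $z=e_j$.

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,s})$ is $\log4$ times the $\mathbb P_0$-expected number of reads of attribute $j$ in examples with label $1$. For some $j$, this number is at most $4\varepsilon km/d$. ∎

For the first term we need noise that masks any $k$ attributes but is orthogonal to a large subspace. We use a subspace of the kind introduced by Kashin (1977).

**Lemma B.3.** *There is an absolute constant $c_1\in(0,1)$ such that for every $d\ge8$, some subspace $K$ of dimension $\lfloor d/4\rfloor$ has the following property. The orthogonal projection $\Pi$ onto $K^\perp$ satisfies $\Pi_{TT}\succeq c_1I$ for all $T\subseteq[d]$ with $|T|\le d/2$.*

*Proof.* Let $G$ be a $d\times\lfloor d/4\rfloor$ standard Gaussian matrix. Since $\mathbb E\|G\|\le\frac32\sqrt d$, we have $\|G\|\le3\sqrt d$ with probability at least $1/2$.

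Fix a small $\zeta>0$. For a unit vector $z$ and a set $R$ of at least $d/2$ rows, Markov's inequality applied to $\exp(-\|(Gz)_R\|_2^2/(16\zeta^2))$ gives
$$
\Pr\big(\|(Gz)_R\|_2\le4\zeta\sqrt d\big)\le e^d(8\zeta^2)^{d/4}.
$$
Take a union bound over $R$ and over a $\zeta$-net of the sphere of size at most $(3/\zeta)^{d/4}$. The total probability is at most $(2e)^d(24\zeta)^{d/4}$, which is below $1/2$ for a small absolute $\zeta$.

Hence some $G$ has $\|G\|\le3\sqrt d$ and $\|(Gz)_R\|_2\ge\zeta\sqrt d$ for all unit $z$ and all such $R$. Let $K$ be its range and $c_1=\zeta^2/9$. Every $v\in K$ has $\|v_T\|_2^2\le(1-c_1)\|v\|_2^2$. Equivalently, $(I-\Pi)_{TT}\preceq(1-c_1)I$. ∎

Fix such a $K$, and put $\nu=\sqrt{c_1/20}$.

**Lemma B.4.** *There is a distribution $P$ on the Euclidean unit ball with the following property. Let $\|z\|_\infty\le1/\sqrt d$, $\ 0<b\le\nu/2$ and $a=\max\{2b,\nu/\sqrt k\}$. Then some distribution $P_{z,b}$ on the unit ball satisfies*
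$$
\mathbb Ex=bz,\qquad\mathbb Exx^\top=ab\,zz^\top+M,
$$
*where $M\succeq0$ vanishes on $K$. Both $\mathrm{KL}_k(P\|P_{z,b})$ and $\mathrm{KL}_k(P_{z,b}\|P)$ are at most $Ckb^2$.*

*Proof.* Let $\Sigma=\nu^2\Pi/d$ and $\xi\sim\mathcal N(0,\Sigma)$. Let $P$ be the law of $\xi$ given $\|\xi\|_2\le1$. Let $Q$ be the law of $\xi+az$ given $\|\xi\|_2\le2\nu$, an event of probability at least $3/4$. Then $Q$ is supported in the ball of radius $3\nu\le1$. Put
$$
p=b/a\le\tfrac12,\qquad P_{z,b}=(1-p)P+pQ.
$$
The moment formulas hold because both truncations of $\xi$ are symmetric and lie in $K^\perp$.

Fix a rule. Write a view as $(T,x_T)$, and let $\varphi_T$ be the density of $\xi_T$. The density of the view under $Q$ is at most $\frac43\varphi_T(x_T-az_T)$, and it vanishes unless $\|x_T\|_2\le3\nu$. For such $x_T$, Gaussian conditioning gives
$$
\mathbb E\big[\|\xi\|_2^2\mid\xi_T=x_T\big]\le x_T^\top\Pi_{TT}^{-1}x_T+\nu^2\le10\nu^2/c_1=\tfrac12.
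$$
By Markov's inequality, the density of this view under $P$ is at least $\frac12\varphi_T(x_T)$.

Completing the square gives
$$
\frac{\varphi_T(x_T-az_T)^2}{\varphi_T(x_T)}=\varphi_T(x_T-2az_T)\,\exp\big(a^2z_T^\top\Sigma_{TT}^{-1}z_T\big).
$$
The exponent is at most $r:=ka^2/(c_1\nu^2)$. The first factor on the right is the density of the view of $\xi+2az$ under the same rule, so it integrates to $1$. Thus the views satisfy $\chi^2(Q\|P)\le4e^r$.

Since $P_{z,b}\ge P/2$, the $\chi^2$-divergence between the views of $P$ and $P_{z,b}$ is at most $8p^2e^r$ in either direction. Both KL divergences are therefore at most $\log(1+8p^2e^r)$.

If $a=\nu/\sqrt k$, then $r=1/c_1$, and this is at most $Cp^2\le Ckb^2$. If $a=2b$, then $r\ge1$, and it is at most $\log3+r\le Ckb^2$. ∎

We next choose the hidden directions. Let $\mathcal C=\{\pm1/\sqrt d\}^d$ and $c_0=1/32$.

**Lemma B.5.** *There exist $u\in\mathcal C$ and $\Theta=-\Theta\subseteq\mathcal C$ with $|\Theta|\ge2^d/32$, such that for each $\theta\in\Theta$ some $w_\theta\in K$ has $\|w_\theta\|_2\le1$ and $w_\theta^\top u=w_\theta^\top\theta=c_0$.*

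*Proof.* The projection of a uniform element of $\mathcal C$ onto an $n$-dimensional subspace has mean squared norm $n/d$. So some $u\in\mathcal C$ has a projection $u'$ onto $K$ with $\|u'\|_2^2\ge1/8$.

The space $K\cap u^\perp$ has dimension at least $d/16$. Let $\Theta$ consist of those $\theta$ whose projection $\theta'$ onto this space has $\|\theta'\|_2^2\ge1/32$. Since $\|\theta'\|_2\le1$, they form at least a $1/32$ fraction of $\mathcal C$. Take
$$
w'=\frac{c_0u'}{\|u'\|_2^2},\qquad w_\theta=w'+(c_0-\theta^\top w')\frac{\theta'}{\|\theta'\|_2^2}.
$$
Both inner products equal $c_0$, and $\|w_\theta\|_2\le3c_0+24c_0\le1$. ∎

*Proof (of Theorem 2.1).* Put $V=\max\{\sigma^2,1/k\}$ and $c_2=\nu^2c_0^2/256$. By Lemma B.2, it remains to prove
$$
m\ge c\,\frac{V(d+\log(1/\delta))}{k\varepsilon^2}.
$$
If $\varepsilon>c_2V$, this already follows from that lemma. So assume $\varepsilon\le c_2V$. We construct a distribution $\mathcal D_0$ and distributions $\mathcal D_\theta$, $\theta\in\Theta$, such that:

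- (i) $\mathcal D_\theta$ has $L_\star\le\sigma^2$, and $\Delta(w)\ge2\varepsilon$ whenever $w^\top\theta\le c_0/4$;
- (ii) the divergence $\mathrm{KL}_k$ between $\mathcal D_0$ and $\mathcal D_\theta$ is at most $Ck\varepsilon^2/V$ in both directions.

*Case $\sigma^2\ge1/k$.* Put $b=8\varepsilon/(c_0\sigma)\le\nu\sigma/2$, so that $a\le\sigma$. Let $y=\sigma$ always. Draw $x\sim P_{\theta,b}$ under $\mathcal D_\theta$, and $x\sim P$ under $\mathcal D_0$. Under $\mathcal D_\theta$,
$$
L(w)=\tfrac12\sigma^2-b\sigma\,w^\top\theta+\tfrac12ab\,(w^\top\theta)^2+\tfrac12w^\top Mw.
$$
Hence $L(w_\theta)\le\sigma^2/2-b\sigma c_0/2$. If $w^\top\theta\le c_0/4$, then $L(w)\ge\sigma^2/2-b\sigma c_0/4$. The difference is $2\varepsilon$, which proves (i). Lemma B.4 gives (ii).

*Case $\sigma^2<1/k$.* Put $b=128\varepsilon\sqrt k/(\nu c_0^2)\le\nu/(2\sqrt k)$, so that $a=\nu/\sqrt k$. With probability $1/2$, the example is $(u,c_0)$. Otherwise $y=0$, and we draw $x\sim P_{(\theta-u)/2,\,b}$ under $\mathcal D_\theta$ and $x\sim P$ under $\mathcal D_0$. Under $\mathcal D_\theta$ we have $L(w_\theta)=0$ and
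$$
L(w)\ge\tfrac14(w^\top u-c_0)^2+\tfrac{ab}{16}(w^\top\theta-w^\top u)^2\ge\tfrac{ab}{32}(w^\top\theta-c_0)^2.
$$
Since $ab=128\varepsilon/c_0^2$, this proves (i). Lemma B.4 again gives (ii).

*Conclusion.* By (ii), the divergences between $\mathbb P_0$ and $\mathbb P_\theta$ are at most $\mathcal I:=Cmk\varepsilon^2/V$. Fact B.1, applied to $\pm\theta$, gives
$$
\mathcal I\ge\tfrac16\log(1/\delta)\ge\tfrac13.
$$
For any feasible $w$, Hoeffding's inequality shows that at most a $32e^{-c_0^2d/32}$ fraction of $\Theta$ has $w^\top\theta>c_0/4$. So for some $\theta$, the output satisfies this inequality with $\mathbb P_0$-probability at most $32e^{-c_0^2d/32}$. By (i), it does so with $\mathbb P_\theta$-probability at least $1/2$. Now (11) gives $\mathcal I\ge c_0^2d/64-3$.

The two lower bounds on $\mathcal I$ together imply $\mathcal I\ge c(d+\log(1/\delta))$. ∎

### B.3 Proof of Theorem 2.2

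Both constructions hide a pair of attributes $\{i,j\}$ that nearly cancel, and apply Fact B.1 with $z=e_i+e_j$. If the pair is uniform in a set $W$, then a fixed set of at most $k$ attributes meets it with probability at most $2k/|W|$, and contains it with probability at most $k^2/|W|^2$.

*The term $\sigma^2$.* Put $p=4\varepsilon/\sigma^2\le1/8$. With probability $1-\sigma^2$, the example is $(0,0)$. Otherwise $y=1$, and under $\mathcal D_0$ the attributes are independent uniform signs. Under $\mathcal D_{i,j,s}$, only the law of $(x_i,x_j)$ changes: it equals $(s,s)$ with probability $3p$, equals $(-s,-s)$ with probability $p$, and takes each of the other two values with probability $\frac12-2p$. Then
$$
L(w)=\sigma^2\Big(\tfrac12-2ps(w_i+w_j)+\tfrac12\mathbb E[(w^\top x)^2\mid y=1]\Big).
$$
This equals $\sigma^2/2-2\varepsilon$ at $w=s(e_i+e_j)/4$. It is at least $\sigma^2/2$ when $s(w_i+w_j)\le0$. So Fact B.1 applies.

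We bound the divergence by the chain rule. In an example with label $1$, the first read from the pair contributes $-\frac12\log(1-4p^2)\le4p^2$. The second contributes at most $\log(1/p)$. All other reads contribute nothing. Averaging over pairs in $W=[d]$, we find a pair such that, for both signs,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,j,s})\le m\sigma^2\left(\frac{8kp^2}d+\frac{k^2}{d^2}\log\frac1p\right)\le\frac{9m\sigma^2kp^2}d.
$$
The last step uses the assumption on $d$ and $p\ge\varepsilon$. Hence $m\ge c\,\sigma^2d\log(1/\delta)/(k\varepsilon^2)$.

*The term $1/k$.* Put $a=\sqrt{512\varepsilon}$, so that $a^2\le1/32$. Split $[d]$ into a set $J$ of size $\lfloor d/2\rfloor$ and its complement $W$. With probability $1/2$, the example is $(\mathbf 1_J,\frac12)$. Otherwise $y=0$, and we draw a hidden uniform sign $\eta$. Given $\eta$, the attributes in $J$ are independent signs with mean $a\eta$. Under $\mathcal D_0$, the attributes in $W$ are independent and uniform on $[-1,1]$.

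Under $\mathcal D_{i,j,s}$, for $i,j\in W$, only the conditional law of the pair changes. Let $F$ be the distribution function of the density $\frac12(1-sa\eta\operatorname{sign}(t))$ on $[-1,1]$. With probability $a^2$, draw $x_i$ and $x_j$ independently from $F$. Otherwise set $x_i=F^{-1}(\omega)$ and $x_j=F^{-1}(1-\omega)$, with $\omega$ uniform on $[0,1]$.

In both cases, each of the two attributes has law $F$ and mean $-sa\eta/2$. Since $|F^{-1}(\omega)-(2\omega-1)|\le a$, we have $\mathbb E[(x_i+x_j)^2\mid y=0]\le8a^2$. The feasible vector $w^\circ=\mathbf 1_J/(2|J|)+s(e_i+e_j)/16$ therefore satisfies
$$
4L(w^\circ)\le\frac{a^2}4+\frac1{4|J|}-\frac{a^2}{16}+\frac{a^2}{32}\le\frac{a^2}4-\frac{3a^2}{128}.
$$
In particular, $L_\star\le32\varepsilon\le\sigma^2$.

Now suppose $s(w_i+w_j)\le0$, and put $r=\sum_{l\in J}w_l$. Conditioning on $\eta$ and applying Jensen's inequality gives
$$
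4L(w)\ge(r-\tfrac12)^2+a^2\max\{r,0\}^2\ge\frac{a^2}{4(1+a^2)}\ge\frac{a^2}4-\frac{a^2}{128}.
$$
Thus $\Delta(w)\ge a^2/256=2\varepsilon$, and Fact B.1 applies.

Given $\eta$, the attributes in $J$ are i.i.d. and independent of the rest. We may therefore draw the answers to the first $k$ reads in $J$ in advance, and reveal them with the label. Let $\bar\eta$ be the posterior mean of $\eta$ given these answers, and let $T$ be their sum. Then $|\bar\eta|=|\tanh(T\operatorname{artanh}a)|\le2a|T|$, so
$$
\mathbb E\bar\eta^2\le\min\{1,\,4a^2(k+k^2a^2)\}\le8ka^2.
$$

The first read from the pair contributes $-\frac12\log(1-a^2\bar\eta^2)\le a^2\bar\eta^2$ to the divergence. The choice between the two couplings is independent of everything seen up to and including that read. So the conditional law of the second read dominates $a^2/2$ times the uniform law, and this read contributes at most $\log(2/a^2)$. All other reads contribute nothing.

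Averaging over pairs in $W$, we find a pair such that, for both signs,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,j,s})\le m\left(\frac{16k^2a^4}{|W|}+\frac{k^2}{|W|^2}\log\frac2{a^2}\right)\le\frac{Cmk^2\varepsilon^2}d.
$$
Hence $m\ge c\,d\log(1/\delta)/(k^2\varepsilon^2)$. Combining the two terms proves the theorem. ∎
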